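# On the Sharp Consistency Risk of Learnware Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *learnware* paradigm, a trained model is published with a *specification*. This is usually a reduced kernel mean embedding (RKME): $m$ weighted synthetic points that stand in for $n$ training records in $\mathbb R^d$. Lei, Tan and Zhou state that a Gaussian RKME almost surely contains no record when $m<n/2$, and that it comes close to a record only with exponentially small probability. This paper extends the first statement to the optimal range $m<n$, for every dimension and every stationary point of the RKME objective. We show that the second statement is false and replace it with a sharp one. For regular distributions and $m$ up to a power of $n$, the probability that a synthetic point lies within $\delta$ of a record is asymptotically the same as for an independent fresh sample. It is therefore $O(nm\delta^d)$, up to a stretched-exponential error. No noise is added to the specification.

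## 1 Introduction

The learnware paradigm [Zhou, 2016, Zhou and Tan, 2024] lets users solve new tasks with models trained by others. Each model carries a specification through which it can be found. The RKME specification [Wu et al., 2023] consists of synthetic points in the same space as the training records, so a developer needs to know whether those points reproduce the records.

Lei et al. [2024] call the probability that some synthetic point lies within $\delta$ of some record the *consistency risk*. Their main result has two parts. Theorem 3.4 states that the risk is zero for $\delta=0$ and $m<n/2$. Theorem 3.5 states an exponentially small bound, and its proof takes $\delta=\sigma/n$, where $\sigma$ is the scale of the data.

Three questions remain. What happens for $n/2\le m<n$? Does the guarantee cover the non-global solutions of this non-convex problem? What is the true size of the risk for $\delta>0$? Our contributions are the following.

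- We prove that for every $m<n$ and every $d$, almost surely no stationary RKME contains a record (Theorem 3.3). The range is optimal, and the records may be dependent. The key step is that the RKME objective has finitely many stationary specifications for *every* dataset. For $m=1$, this is the recent theorem of Wang [2026] on critical points of Gaussian mixtures.

- For regular distributions, we prove that the consistency risk is asymptotically equal to the risk measured on fresh data (Theorem 4.5). On smooth domains with nonnegative weights, this holds up to $m=n^{d/(d+1)-\epsilon}$, which includes the customary size $m=\sqrt n$ when $d\ge2$. Matching lower bounds show that the exponential rate of Lei et al. [2024] cannot hold (Proposition 4.6).

## 2 Preliminary

**Submitting stage.** A developer holds records $D=(x_1,\dots,x_n)$ in $\mathbb R^d$. Let $k(x,y)=e^{-\gamma|x-y|^2}$, let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\mu_D=\frac1n\sum_i k(x_i,\cdot)$. The developer submits a specification
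$$R=\sum_j\beta_jk(z_j,\cdot),$$
which we always write with distinct *nodes* $z_j$ and nonzero *weights* $\beta_j$.

Let $\Sigma_m$ be the set of specifications with at most $m$ nodes. The weights may range over $\mathbb R$, as in Lei et al. [2024], or be restricted to be nonnegative. Our statements apply to both choices unless we say otherwise. The objective and its optimal value are
$$J_D(R)=\|\mu_D-R\|_{\mathcal H}^2,\qquad E_m=\inf_{R\in\Sigma_m}J_D(R).\tag{1}$$

**Deploying stage.** The system searches for models by comparing specifications in $\mathcal H$. The search ability of $R$ is therefore measured by $\|\mu_D-R\|_{\mathcal H}$.

We call $R\in\Sigma_m$ *$\xi$-optimal* if $J_D(R)\le E_m+\xi$. We call $R$ *stationary* for a target $\mu\in\mathcal H$ if the residual $r=\mu-R$ satisfies
$$r(z_j)=0,\qquad \nabla r(z_j)=0\qquad\text{at every node }z_j.\tag{2}$$
These are the first-order conditions for (1), so every local minimizer is stationary for $\mu_D$. If $D$ has more than $m$ distinct records, a global minimizer has exactly $m$ nodes, by (9) below. Discarding zero weights thus hides none of its synthetic points.

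Appendix C contains the proofs.

## 3 Specification copies no original record

**Quantifying approach.** We use the risk of Lei et al. [2024], with the tolerance made explicit.

**Definition 3.1** (Consistency risk). *For a random dataset $D$ and the node set $Z$ released from it,*
$$R_C(\delta)=\Pr\big(\operatorname{dist}(x_i,Z)\le\delta\text{ for some }i\big).$$

**Technical overview.** Suppose a node equals the record $x_1$. Subtracting $k(x_1,\cdot)/n$ from both $\mu_D$ and $R$ leaves the residual unchanged. The result is a stationary specification for a target that does not involve $x_1$. It is therefore enough to show that a fixed target has few stationary specifications.

### 3.1 Exact consistency risk evaluation

**Proposition 3.2.** *Let $\mu$ be any finite real linear combination of functions $k(x,\cdot)$. For every $m$, only finitely many specifications with at most $m$ nodes are stationary for $\mu$.*

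No genericity is assumed. The proof uses functional transcendence to derive an extra identity along any curve of stationary specifications. That identity says that a positive definite quadratic form in the node velocities is zero, so the curve is constant.

**Theorem 3.3** (Optimal range for zero risk). *Let $d\ge1$ and $1\le m<n$.*

1. *Fix $x_2,\dots,x_n$, at least $m$ of them distinct. The set of $x_1$ that occur as a node of some $R\in\Sigma_m$ stationary for $\mu_{(x_1,\dots,x_n)}$ is Lebesgue null. It is finite if $d=1$.*
2. *Suppose each record has a density conditionally on the others. For $d=1$, an atomless conditional law suffices. Then almost surely no stationary $R\in\Sigma_m$ has a record as a node. In particular, $R_C(0)=0$ for every generator that returns a stationary specification.*

**Remark.** For $m\ge n$ the minimizer is $\mu_D$ itself, and $R_C(0)=1$. The risk of exact minimizers thus jumps from $0$ to $1$ at $m=n$.

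## 4 Specification is no closer to original data than to fresh data

**Quantifying approach.** A node may lie near a record by chance. To account for this, we compare with data the generator has never seen, as in empirical holdout tests for synthetic data [Platzer and Reutterer, 2021]. From now on $D\sim\mathcal P^n$.

**Definition 4.1** (Fresh-sample risk). *Let $(x_1',\dots,x_n')\sim\mathcal P^n$ be independent of $D$ and $Z$. Then*
$$R_F(\delta)=\Pr\big(\operatorname{dist}(x_i',Z)\le\delta\text{ for some }i\big).$$

We need every part of the support to be well populated. Let $U_\kappa$ be the uniform law on the sphere $S^\kappa\subset\mathbb R^{\kappa+1}$.

**Definition 4.2** (Regular distribution). *Let $\kappa\ge d+1$ be an integer, and let $\mathcal P$ have a bounded density $p$ and compact support $\Omega$. Given $\alpha_0\in(0,1)$ and $s\in\mathbb N$, a* patch *is the image of a polynomial map $T:S^\kappa\to\mathbb R^d$ of degree at most $s$ with $\mathcal P\ge\alpha_0T_\#U_\kappa$. We call $\mathcal P$* $\kappa$-regular *if, for some $\alpha_0$ and $s$, any two points of $\Omega$ are joined by at most $s$ steps, each between two points of a common patch.*

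Suppose $p$ is bounded above and away from zero on $\Omega$. There are two main examples.

- If $\Omega$ is the closure of a bounded connected open set with $C^2$ boundary, then $\mathcal P$ is $(d+1)$-regular. Points of $\Omega$ are joined by boundedly many inscribed balls of a fixed radius, and the first $d$ coordinates of $U_{d+1}$ are uniform on a ball.
- If $\Omega$ is any convex body, then $\mathcal P$ is $(2d+1)$-regular. Each point lies, together with a fixed interior point, in an inscribed simplex of volume bounded below. The map $w\mapsto\sum_l|w_l|^2v_l$ on $S^{2d+1}\subset\mathbb C^{d+1}$ produces the uniform law on the simplex with vertices $v_l$.

**Technical overview.** We show that the nodes are determined, to very high accuracy, by a list of empirical moments. We then show that these moments hide any small group of records, because a slight motion of the other records can absorb their displacement.

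### 4.1 Approximate consistency risk evaluation

Fix a $\kappa$-regular $\mathcal P$ and $c\in(0,1)$. We consider measurable, possibly randomized, generators that either release an $\exp(-n^{1/\kappa})$-optimal element of $\Sigma_m$ or release nothing ($Z=\emptyset$). Exact minimizers qualify, but we do not need them to exist. Such a generator is *admissible* if one of the following holds:

- **(i)** $m\le n^{(1-c)/\kappa}$;
- **(ii)** $m\le n^{(1-c)d/\kappa}$, and all released weights have absolute value at most $B=\exp(n^{(1-c)/\kappa})$.

For nonnegative weights the bound in (ii) is automatic for large $n$, since $\beta_j\le R(z_j)\le\|R\|_{\mathcal H}\le3$. For real weights, the developer can check it before release.

The next three statements concern admissible generators. They hold for $n\ge n_0$, with positive constants $a,C,n_0$ that depend only on $\mathcal P,\kappa,\gamma,c$. Put
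$$\ell=\lceil n^{(1-c/2)/\kappa}\rceil,\qquad M=\Big(\sum_{i=1}^n x_i^\alpha\Big)_{|\alpha|\le6\ell},$$
where $\alpha$ runs over multi-indices.

**Proposition 4.3** (Moments determine the nodes). *There is a Borel map $M\mapsto Z^*(M)$ into sets of at most $m$ points for which the following holds with probability at least $1-e^{-n^a}$. If a specification is released, then every point of $Z$ or $Z^*(M)$ within distance $1$ of $\Omega$ is within $e^{-n^a}$ of the other set.*

**Proposition 4.4** (Moments hide the records). *For $j\le\lceil\log n\rceil$ and every Borel $F$ with values in $[0,1]$, each of*
$$\mathbb EF(M,x_1,\dots,x_j)\qquad\text{and}\qquad \mathbb EF(M,x_1',\dots,x_j')$$
*is at most $1+n^{-a}$ times the other, plus $e^{-n^a}$.*

Let $v_d$ denote the volume of the unit ball.

**Theorem 4.5** (Sharp bound of consistency risk). *For every $\delta\in[0,1]$,*
$$R_C(\delta)\le(1+n^{-a})\,v_d\|p\|_\infty\,nm\,\delta^d+e^{-n^a}.\tag{3}$$
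*If the generator always releases a specification, then also*
$$|R_C(\delta)-R_F(\delta)|\le\frac{C}{\log\log n}\,R_F(\delta)+e^{-n^a}.\tag{4}$$

The theorem allows the generator to choose adversarially among the near-optimal specifications. Because (4) is two-sided, it also gives lower bounds.

**Proposition 4.6** (Matching lower bounds). *Let $\mathcal P$ be uniform on the unit ball, and let the generator return a global minimizer.*

1. *If $m=1$ and $\sigma>0$ is fixed, then $R_C(\sigma/n)=\Theta(n^{1-d})$.*
2. *If $d=1$, the weights are nonnegative, $m\le n^{(1-c)/2}$, and $\delta=n^{-A}$ for a fixed $A\ge3$, then $R_C(\delta)=\Theta(nm\delta)$.*

**Remark.** Part 1 contradicts the bound $O(e^{-(n-2m)})$ in Theorem 3.5 of Lei et al. [2024], and its $d$-dimensional version, at the tolerance used in their proof. For $d=1$ the risk at that tolerance does not even tend to zero. By (4), the cause is chance proximity, which affects fresh records equally.

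### 4.2 Data preservation and search ability

For $d\ge2$, a wide range of sizes gives both a vanishing risk and an embedding error far below the sampling error $n^{-1/2}$.

**Corollary 4.7.** *Let $d\ge2$, and let $\mathcal P$ be $(d+1)$-regular. Fix $\sigma,K>0$, and let $(\log n)^d\le m\le K\sqrt n$. For large $n$, a global minimizer $R$ with nonnegative weights satisfies*
$$R_C(\sigma/n)=O(n^{3/2-d}),\qquad\|\mu_D-R\|_{\mathcal H}\le1/n.$$

## 5 Discussion

Theorem 3.3 is non-asymptotic and needs only stationarity. Theorem 4.5 needs a regular distribution and a very accurate solution of (1). Its constants depend on the dimension, and we have not made them numerical. It does not cover unbounded supports, and we do not prove that its ranges of $m$ are the largest possible. For $d\ge2$, we leave open whether the weight bound in (ii) can be removed.

Both theorems concern the consistency risk. They do not give worst-case differential privacy, and we make no claim about the linkage and inference games of Lei et al. [2024].

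## 6 Concluding remarks

Using even one point fewer than the dataset keeps every stationary Gaussian RKME from copying a record, almost surely. For regular distributions and a polynomial range of sizes, a near-optimal RKME is asymptotically just as likely to approach a fresh sample as its own training data. The resulting bound has order $nm\delta^d$, and it cannot be improved in general.

## A Related work

### A.1 Related work of learnware and reduced sets

The problem and the risk studied here come from Lei et al. [2024]. Our proofs use none of their results. A later study [ICML, 2026] bounds a different quantity, the additional Bayes value that an attacker gains from a specification after seeing the model.

Wang [2026] combined curve selection with the theorem of Ax [1971] to prove that a homoscedastic Gaussian mixture has finitely many critical points. Améndola and Rodriguez [2026], and also Okuno (arXiv:2608.30334), extended this to unequal covariances. Proposition 3.2 uses the same two tools. Its new ingredient is identity (12), which handles many interacting nodes and weights of both signs.

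Logarajah et al. [2026] study the landscape of (1) on the line. They show by counting zeros that stationary nodes lie in the convex hull of the target's support. We use that classical counting argument in Proposition 4.6.

### A.2 Related work of privacy and techniques

Using the randomness of other records in place of added noise is the idea of noiseless and distributional privacy [Bhaskar et al., 2011, Bassily et al., 2013]. Aubinais et al. [2023] give statistical limits on membership inference that also apply to deterministic procedures. Proposition 4.4 is a noiseless guarantee for a polynomially growing number of moments. Its multiplicative form lets us control events of very small probability.

Its proof uses integration by parts in the manner of Malliavin calculus, with the Gaussian change of variables associated with Ramer [1974]. Moving points on a sphere along polynomial gradients, at the scale $N\approx L^\kappa$, also underlies the construction of spherical designs by Bondarenko et al. [2013]. The proof of Proposition 4.3 borrows the greedy step of Jones [1992], Carathéodory's elimination of an atom, and Prony's annihilating polynomials.

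## B Background

### B.1 Cited results

**(F1)** [Rosenlicht, 1976, Proposition 4] Let $\mathbb K\supset\mathbb C$ be a field, and let $\mathrm d:\mathbb K\to\Omega_{\mathbb K/\mathbb C}$ be its universal derivation. Suppose that $\sum_l\gamma_l\,\mathrm dw_l/w_l+\mathrm dv=0$, where $w_l\in\mathbb K^\times$, $v\in\mathbb K$, and the $\gamma_l\in\mathbb C$ are linearly independent over $\mathbb Q$. Then every $w_l$ lies in $\mathbb C$.

**(F2)** A non-isolated point of a real analytic set lies on a nonconstant analytic arc in that set [Łojasiewicz, 1965]. A discrete set definable in the real exponential field is finite [Wilkie, 1996].

**(F3)** [Blumer et al., 1989] For a suitably measurable class of VC dimension $K\le n$, with $n\ge32$, an i.i.d. sample misses some member of probability greater than $1/4$ with probability at most $2(2en/K)^K2^{-n/8}$.

**(F4)** [Brudnyi and Ganzburg, 1973] If $E$ is a measurable subset of a convex body $Q\subset\mathbb R^d$, and $q$ is a polynomial of degree at most $j$, then $\sup_Q|q|\le(4d\operatorname{vol}Q/\operatorname{vol}E)^j\sup_E|q|$.

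**(F5)** [Tropp, 2012] Let $Y$ be a sum of independent positive semidefinite $K\times K$ matrices of norm at most $b$, with $\lambda_-I\preceq\mathbb EY\preceq\lambda_+I$. For $t\in[0,1]$,
$$\Pr(\lambda_{\min}Y\le(1-t)\lambda_-)\le Ke^{-t^2\lambda_-/2b},\qquad \Pr(\lambda_{\max}Y\ge(1+t)\lambda_+)\le Ke^{-t^2\lambda_+/3b}.$$

### B.2 Notations and the Gaussian kernel

We rescale the data so that $\gamma=1/2$, which leaves $\|p\|_\infty\delta^d$ unchanged. For regular $\mathcal P$, fix $\varrho\ge1$ such that the ball of radius $\varrho$ about $0$ contains the rescaled unit neighborhood of $\Omega$. Constants $C$ may change from line to line. Asymptotic estimates are uniform in $m$, the data and the generator. For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients.

The functions $k(x,\cdot)$ at distinct points are linearly independent, so we may identify a specification with the measure $\sum_j\beta_j\delta_{z_j}$. With $\varphi(x)=e^{-|x|^2/2}$, the functions $x^\alpha\varphi(x)/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$.

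Let $\omega\sim N(0,I_d)$. The embedding of a signed measure $\lambda$ has squared norm $\mathbb E|\int e^{i\omega\cdot x}d\lambda(x)|^2$. Every $f\in\mathcal H$ has a representation
$$f(x)=\mathbb E[\tilde f(\omega)e^{i\omega\cdot x}],\qquad\mathbb E|\tilde f(\omega)|^2=\|f\|_{\mathcal H}^2.\tag{5}$$
Hence $f$ and its first partial derivatives extend to entire functions on $\mathbb C^d$ bounded by $2\|f\|_{\mathcal H}e^{2|w|^2}$. Likewise, $x\mapsto k(x,\cdot)$ has an entire Hilbert-space-valued extension of norm at most $e^{|w|^2}$.

Suppose an entire function satisfies $|f(w)|\le Ae^{2|w|^2}$. Cauchy's estimate at radius $\sqrt j/2$ bounds its homogeneous part of degree $j$ by $A(4|w|/\sqrt j)^j$. Its Taylor polynomial $f_L$ of degree $L$ therefore satisfies
$$|f(w)-f_L(w)|\le A\big(4|w|/\sqrt L\big)^L\qquad\text{for }|w|\le\sqrt L/8.\tag{6}$$

## C Proofs

### C.1 Lemmas

The first lemma is due to Ax [1971]. We include its short derivation from (F1). Let $\mathbb K$ be the field of meromorphic functions on a disc. For holomorphic $u$, put
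$$\theta(u)=e^{-u}\,\mathrm d(e^u)-\mathrm du\in\Omega_{\mathbb K/\mathbb C}.$$
Here $\mathrm d$ is the algebraic derivation of (F1). The map $\theta$ is $\mathbb Q$-linear and vanishes on constants.

**Lemma C.1.** *If $u_1,\dots,u_r$ are holomorphic and $\mathbb Q$-linearly independent modulo constants, then $\theta(u_1),\dots,\theta(u_r)$ are linearly independent over $\mathbb K$.*

*Proof.* Differentiation on the disc induces the Lie derivative $f\,\mathrm dg\mapsto f'\,\mathrm dg+f\,\mathrm d(g')$, which annihilates each $\theta(u)$. Take a shortest nontrivial relation $\sum_hc_h\theta(u_h)=0$, with one coefficient equal to $1$. Its Lie derivative is a shorter relation, so every $c_h$ is constant.

Write $c_h=\sum_ln_{hl}\gamma_l$ with integers $n_{hl}$ and $\mathbb Q$-independent $\gamma_l$. Put $w_l=\exp(\sum_hn_{hl}u_h)$. The relation becomes $\sum_l\gamma_l\,\mathrm dw_l/w_l=\mathrm d(\sum_hc_hu_h)$. By (F1), every $w_l$ is constant. Hence every $n_{hl}$ is zero, a contradiction. ∎

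The next two lemmas prepare for Proposition 4.4.

**Lemma C.2.** *Let $g$ be a standard Gaussian vector. Let $U$ be a Lipschitz vector field with $|U|\le b$ and $\|\nabla U\|_{\rm HS}\le b$ almost everywhere. Then $\Lambda=g\cdot U(g)-\operatorname{div}U(g)$ satisfies $\mathbb E(|\Lambda|-\varepsilon)_+\le6be^{-\varepsilon/2b}$ for all $\varepsilon\ge0$.*

*Proof.* For $t=\pm1/(2b)$, the map $g\mapsto g+tU(g)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\big[\det(I+t\nabla U)\,e^{-t\,g\cdot U-t^2|U|^2/2}\big]=1.$$
The power series of the logarithm gives $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_{\rm HS}^2$ when $\|X\|_{\rm HS}\le1/2$. Thus $\mathbb Ee^{-t\Lambda}\le e^{3/8}$ for both signs of $t$. So $\Pr(|\Lambda|>y)\le3e^{-y/2b}$, and we integrate over $y>\varepsilon$. ∎

Let $\kappa\ge2$. Let $\mathcal V$ be the space of mean-zero polynomials of degree at most $L$ on $S^\kappa$, with norm $\|u\|^2=\int|\nabla_Su|^2dU_\kappa$. Define $\psi(y)\in\mathcal V$ by $\langle\psi(y),u\rangle=u(y)$.

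**Lemma C.3.** *Fix $c'\in(0,1)$. Let $N$ be large, let $L^\kappa\le N^{1-c'}$, and put $S=\sum_{i=1}^N\psi(Y_i)$ with $Y_i$ i.i.d. from $U_\kappa$. For all $y,y'\in S^\kappa$ and all Borel $F:\mathcal V\to[0,1]$,*
$$\mathbb EF(S+\psi(y))\le\exp(N^{-c'/6})\,\mathbb EF(S+\psi(y'))+\exp(-N^{c'/7}).$$

*Proof.* **Step 1: polynomial estimates.** The spherical harmonics of degree $j\ge1$ have eigenvalue $j(j+\kappa-1)$ and multiplicity $O(j^{\kappa-1})$. The addition formula gives
$$\|\psi(y)\|^2\le C\sum_{j\le L}j^{\kappa-3}\le CL^{\kappa-2}\log(2L).\tag{7}$$
It also gives $\sup|v|\le CL^{\kappa/2}\|v\|_{L^2}$ for every polynomial $v$ of degree at most $L$.

Extend functions on the sphere by $u(g)=u(g/|g|)$. The rotation fields $\mathcal R_{lj}=g_l\partial_j-g_j\partial_l$ preserve the polynomials of degree at most $L$ on the sphere. They satisfy $\|\mathcal R_{lj}u\|_{L^2}\le\|u\|\le CL\|u\|_{L^2}$ and $\partial_ju=|g|^{-2}\sum_lg_l\mathcal R_{lj}u$. So on the shell $1\le|g|\le2$, for $j=1,2,3$,
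$$\int_{\rm shell}|\nabla^ju|^2\le CL^{2j-2}\|u\|^2,\qquad\sup_{\rm shell}|\nabla^ju|\le CL^{\kappa/2+j-1}\|u\|.\tag{8}$$

**Step 2: a cutoff.** From now on $g_1,\dots,g_N$ are independent standard Gaussian vectors in $\mathbb R^{\kappa+1}$, and $Y_i=g_i/|g_i|$. Fix a smooth $\rho$ supported in $[1,2]$ with $\mathbb E[\rho(|g_1|)^2/|g_1|^2]=1$. Define linear maps on $\mathcal V$ by
$$A_iu=\rho(|g_i|)\nabla u(g_i),\qquad B_iu=L^{-1}\nabla_{g_i}(A_iu).$$
Put $G=N^{-1}\sum_iA_i^*A_i$ and $H=N^{-1}\sum_iB_i^*B_i$. By (8), the maps $A_i,B_i$ have norm at most $CL^{\kappa/2}$, and their derivatives in $g_i$ have norm at most $CL^{\kappa/2+1}$. Also $\mathbb EG=I$ and $\mathbb EH\preceq C_1I$.

For a unit vector $v$, both $\langle v,Gv\rangle^{1/2}$ and $\langle v,Hv\rangle^{1/2}$ are Lipschitz in $(g_1,\dots,g_N)$ with constant $CL^{\kappa/2+1}/\sqrt N\le CL$. The same holds for the square roots of the extreme eigenvalues of $G$ and $H$. There is therefore a $CL$-Lipschitz function $\chi$ with values in $[0,1]$ such that:

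- $\chi=1$ when $\frac34I\preceq G\preceq\frac32I$ and $H\preceq2C_1I$;
- $\chi=0$ unless $\frac12I\preceq G\preceq2I$ and $H\preceq3C_1I$.

By (F5), $\eta_0:=\Pr(\chi<1)\le CNe^{-N^{c'}/C}$.

**Step 3: a vector field that translates $S$.** Put $h=\psi(y)-\psi(y')$, and define
$$u=(NG)^{-1}h,\qquad V=\big(\rho(|g_i|)A_iu\big)_{i\le N}.$$
The derivative of $S$ along $V$ is $NGu=h$. On the support of $\chi$ we have $\|u\|\le2\|h\|/N$ and $|V|^2\le CN\|u\|^2$.

We bound $\nabla V$ on this support. With $u$ held fixed, its squared Hilbert–Schmidt norm is at most
$$C\sum_i\big(|A_iu|^2+L^2|B_iu|^2\big)\le CNL^2\|u\|^2.$$
For a partial derivative $\partial$ in a coordinate of $g_j$,
$$\partial u=-(NG)^{-1}\big((\partial A_j)^*A_ju+A_j^*(\partial A_j)u\big).$$
Summing over all coordinates and all $j$ gives
$$\sum\|\partial u\|^2\le CN^{-2}L^{\kappa+2}\sum_j\big(|A_ju|^2+|B_ju|^2\big)\le CN^{-1}L^{\kappa+2}\|u\|^2.$$
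Since $\sum_i|A_iv|^2\le2N\|v\|^2$, the variation of $u$ contributes at most $CL^{\kappa+2}\|u\|^2\le CNL^2\|u\|^2$ to the squared norm.

By (7), the field $U=\chi V$, extended by zero, thus satisfies
$$|U|+\|\nabla U\|_{\rm HS}\le\frac{CL\|h\|}{\sqrt N}\le C\sqrt{\frac{L^\kappa\log(2L)}N}\le b:=N^{-c'/3}.$$

**Step 4: integration by parts.** First let $F$ be smooth with bounded gradient. Put $S_t=S+\psi(y')+th$ and $\Phi(t)=\mathbb E[\chi F(S_t)]$. The $i$-th block of $U$ vanishes near $g_i=0$, so Gaussian integration by parts gives
$$\Phi'(t)=\mathbb E\big[U\cdot\nabla_g(F(S_t))\big]=\mathbb E[F(S_t)\Lambda].$$
Lemma C.2 with $\varepsilon=\sqrt b$ gives $\Phi'\le\varepsilon(\Phi+\eta_0)+6be^{-1/(2\sqrt b)}$. Now apply Grönwall's inequality, together with $\Phi(0)\le\mathbb EF(S_0)$ and $\mathbb EF(S_1)\le\Phi(1)+\eta_0$. This proves the claim for smooth $F$. Borel $F$ follow by approximation in $L^1$ of the sum of the two laws. ∎

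The remaining lemmas prepare for Proposition 4.3. In them, $\mathcal P$ is $\kappa$-regular, $m\le n^{(1-c)d/\kappa}$, $n$ is large, and
$$\xi=\ell^{-2\ell}.$$
Note that $\exp(-n^{1/\kappa})=o(\xi)$. Every $\xi$-optimal $R$ has $\|R\|_{\mathcal H}\le3$.

**Lemma C.4.** *There is an event $\mathcal E_1$ of probability at least $1-e^{-n/C}$ on which $\|q\|_1\le C^j\max_i|q(x_i)|$ for all $1\le j\le\ell$ and all real polynomials $q$ of degree at most $j$.*

*Proof.* The sets $\{q>0\}$ with $\deg q\le\ell$ have VC dimension at most $\binom{\ell+d}d=o(n/\log n)$. Let $\mathcal E_1$ be the event that the sample meets every such set of probability greater than $1/4$. Its probability is bounded by (F3).

On $\mathcal E_1$, put $t=\max_i|q(x_i)|$. The sample misses $\{q>t\}$ and $\{-q>t\}$, so $\mathcal P(|q|\le t)\ge1/2$. Hence $|q|\le t$ on a subset of $[-\varrho,\varrho]^d$ of volume at least $1/(2\|p\|_\infty)$. By (F4), $|q|\le C^jt$ on that cube. Expanding $q$ in products of Chebyshev polynomials gives the coefficient bound. ∎

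**Lemma C.5.** *For every dataset and every $m\ge1$,*
$$E_m\le E_{m-1}-E_{m-1}^2.\tag{9}$$
*In the present setting there is a deterministic $\tau=e^{-o(\ell)}$ such that, on $\mathcal E_1$, every $\xi$-optimal $R$ is at distance at least $\tau$ from $\Sigma_{m-1}$. In particular, all its weights have absolute value at least $\tau$.*

*Proof.* Take $R_0\in\Sigma_{m-1}$ and rescale it optimally, so that $r=\mu_D-R_0$ is orthogonal to $R_0$. If the weights are nonnegative, so is the scale factor. Then $n^{-1}\sum_ir(x_i)=\langle r,\mu_D\rangle=\|r\|^2$, so some $r(x_i)\ge\|r\|^2\ge E_{m-1}$. Adding $r(x_i)k(x_i,\cdot)$ to $R_0$ lowers $J_D$ by $r(x_i)^2$. This proves (9).

Next let $\ell_0=\lceil d\,n^{(1-c)/\kappa}\rceil$, so that $\binom{\ell_0+d}d>m$. For any $R\in\Sigma_m$, choose a polynomial $q$ of degree at most $\ell_0$ that vanishes at its nodes and has $\|q\|_1=1$. The function $f=q^2\varphi$ has $\|f\|_{\mathcal H}\le\sqrt{(2\ell_0)!}$. By Lemma C.4,
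$$\langle f,\mu_D-R\rangle=\frac1n\sum_if(x_i)\ge n^{-1}e^{-\varrho^2/2}C^{-2\ell_0}.$$
Thus $E_{m-1}\ge E_m\ge e^{-C\ell_0\log\ell_0}=e^{-o(\ell)}$. By (9) and $E_{m-1}\le1$, a $\xi$-optimal $R$ is at distance at least
$$\sqrt{E_{m-1}}-\sqrt{E_m+\xi}\ge\tfrac12(E_{m-1}^2-\xi)\ge e^{-o(\ell)}$$
from $\Sigma_{m-1}$. ∎

**Lemma C.6.** *There are $c_1>0$ and an event $\mathcal E\subset\mathcal E_1$ of probability at least $1-e^{-\ell}$ on which the following holds. For any two $\xi$-optimal specifications $R,R'$, let $\nu$ be the difference of their measures, and put*
$$\Psi(w)=\int e^{w\cdot x}\varphi(x)\,d\nu(x).$$
*Then $|\Psi(w)|\le e^{-\ell}$ for all $w\in\mathbb C^d$ with $|w|\le c_1\sqrt\ell$.*

*Proof.* Write $f=R-R'$.

**Step 1: the gradient of $f$ at the records.** Fix a record $x_i$ and a coordinate direction $e$. Let $J(R,t)$ and $v(t)$ be the objective and its optimal value after $x_i$ is replaced by $x_i+te$. The infimum may be restricted to $\|R\|\le3$. There, the first two $t$-derivatives of $J$ are bounded by a constant $C_0$. Hence $v$ is $C_0$-Lipschitz and $v(t)-C_0t^2/2$ is concave.

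With $h=\sqrt\xi$, it follows that
$$\Delta:=2v(0)-v(h)-v(-h)+C_0h^2\ge0.$$
Integrate $\Delta$ in the chosen coordinate of $x_i$ over $[-\varrho,\varrho]$. The second difference telescopes to two boundary terms, each at most $C_0h^2$. Since $\Delta\ge0$ and $p$ is bounded, $\mathbb E\Delta\le C\xi$.

Let $\mathcal E$ be the part of $\mathcal E_1$ on which $\Delta\le\xi^{7/8}$ for all $nd$ choices of $i$ and $e$. Markov's inequality gives the required probability.

Bound $v(h)$ by $J(R,h)$ and $v(-h)$ by $J(R',-h)$. Taylor's formula gives
$$h\big(\partial_tJ(R',0)-\partial_tJ(R,0)\big)\le\Delta+2\xi.$$
The left side equals $(2h/n)\,\partial_ef(x_i)$. Exchanging $R$ and $R'$, we find that on $\mathcal E$
$$|\partial_ef(x_i)|\le\xi^{1/4}=\ell^{-\ell/2}\qquad\text{for all }i\text{ and }e.$$

**Step 2: the gradient on a complex ball.** Let $q$ be the Taylor polynomial of degree $\ell$ of $\partial_ef$. By Step 1 and (6), $|q(x_i)|\le(C/\sqrt\ell)^\ell$ for all $i$. Lemma C.4 gives $\|q\|_1\le(C/\sqrt\ell)^\ell$. Using (6) again,
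$$|\partial_ef(w)|\le\big(C(1+|w|)/\sqrt\ell\big)^\ell\le e^{-3\ell}\qquad\text{for }|w|\le c_1\sqrt\ell,$$
provided $c_1\le1/8$ is small enough.

**Step 3: the additive constant.** Comparing $R$ with $(1\pm\sqrt\xi)R$ gives $|\langle\mu_D-R,R\rangle|\le5\sqrt\xi$, and likewise for $R'$. Since
$$J_D(R)=\|\mu_D\|^2-\langle\mu_D,R\rangle-\langle\mu_D-R,R\rangle,$$
we get $|n^{-1}\sum_if(x_i)|=|\langle\mu_D,f\rangle|\le11\sqrt\xi$. With Step 2, this gives $|f(w)|\le e^{-2\ell}$ on the ball. Finally, $\Psi(w)=e^{w\cdot w/2}f(w)$. ∎

### C.2 Proof of Proposition 3.2

*Proof.* Fix the number of nodes. In the open set of parameters with distinct nodes and nonzero weights, (2) defines a real analytic set that is definable in the real exponential field. By (F2), it suffices to show that every analytic arc $t\mapsto(\beta(t),z(t))$ in this set is constant. Extend such an arc holomorphically to a disc. The equations (2) persist, with the bilinear dot product.

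List the atoms of $\mu$ and the nodes together as points $y_i$ with coefficients $b_i$. An atom has its constant coefficient in $\mu$, and the node $z_j$ has coefficient $-\beta_j$. Put
$$q_{il}=-\tfrac12(y_i-y_l)\cdot(y_i-y_l),\qquad w_{il}=b_ib_le^{q_{il}}.$$
For every index $i$ that represents a node, (2) says
$$\sum_lw_{il}=0,\qquad\sum_lw_{il}(y_i-y_l)=0.\tag{10}$$
For all other indices, $y_i$ and $b_i$ are constant.

The objective $\sum_{i,l}w_{il}$ is constant along an arc of stationary points. Applying $\mathrm d$ and using the symmetry of $w_{il}$ gives
$$0=2\sum_i\frac{\mathrm db_i}{b_i}\sum_lw_{il}-2\sum_i\mathrm dy_i\cdot\sum_lw_{il}(y_i-y_l)+\sum_{i,l}w_{il}\,\theta(q_{il}).$$
The first two terms vanish by (10). Therefore
$$\sum_{i,l}w_{il}\,\theta(q_{il})=0.\tag{11}$$

Choose a $\mathbb Q$-basis $(u_h)$ of the span of the $q_{il}$ modulo constants. Write $q_{il}=\sum_hn_{ilh}u_h+\text{const}$ with rational $n_{ilh}$. By (11) and Lemma C.1, $\sum_{i,l}w_{il}n_{ilh}=0$ for every $h$. Multiplying by $u_h''$ and summing over $h$ gives $\sum_{i,l}w_{il}q_{il}''=0$.

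Now
$$q_{il}''=-(y_i'-y_l')\cdot(y_i'-y_l')-(y_i-y_l)\cdot(y_i''-y_l'').$$
In the sum against $w_{il}$, (10) removes the terms containing $y''$ and the squares $y_i'\cdot y_i'$ and $y_l'\cdot y_l'$. Only the cross terms between nodes remain, so
$$\sum_{j,l}k(z_j,z_l)\,(\beta_jz_j')\cdot(\beta_lz_l')=0.\tag{12}$$
For small real $t$, the matrix $(k(z_j,z_l))$ is positive definite and every $\beta_j\ne0$. Hence every $z_j'$ is zero. The weights are then constant too, because they solve the invertible linear system $r(z_j)=0$. ∎

### C.3 Proof of Theorem 3.3

*Proof.* Put $\mu=n^{-1}\sum_{i\ge2}k(x_i,\cdot)$. Let $\mathcal S$ be the set of specifications with real weights and at most $m$ nodes that are stationary for $\mu$, including $0$. It does not depend on $x_1$, and it is finite by Proposition 3.2.

Suppose $R\in\Sigma_m$ is stationary for $\mu_D$ and has $x_1$ as a node with weight $\beta$. Put $\tilde R=R-k(x_1,\cdot)/n$. Then $\mu-\tilde R=\mu_D-R$, and every node of $\tilde R$ is a node of $R$. So $\tilde R\in\mathcal S$. There are two cases.

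- If $\beta\ne1/n$, then $x_1$ is a node of $\tilde R$. This leaves finitely many possibilities for $x_1$.
- If $\beta=1/n$, then $\tilde R$ has at most $m-1$ nodes, while $\mu$ has at least $m$ atoms. So $\mu-\tilde R$ is a nonzero analytic function, and it vanishes at $x_1$. Its zero set is Lebesgue null. For $d=1$ the zero set is finite, as it is that of a real exponential sum.

This proves part 1. Under the hypothesis of part 2, the records are almost surely distinct. Apply part 1 to each record conditionally on the others, and take a union bound. ∎

### C.4 Proof of Proposition 4.3

*Proof.* Put $\zeta=\exp(-n^{c/4\kappa})$ and work on $\mathcal E$. Let $R,R'$ be $\xi$-optimal. Assume either that the weights range over $\mathbb R$ and (i) holds, or that the weights of $R$ and $R'$ are bounded by $2B$. The second alternative always holds for nonnegative weights.

We claim that every node $z$ of $R$ with $|z|\le\varrho$ is within $\zeta$ of a node of $R'$. Suppose not. Let $\beta$ be the weight of $z$, and let $\nu,\Psi$ be as in Lemma C.6.

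**Step 1: real weights under (i).** Here $m\log(n/\zeta)=o(\ell)$. Put
$$Q(x)=\prod_y\Big(1-\frac{|x-z|^2}{|y-z|^2}\Big),$$
where $y$ runs over the nodes of $R$ and $R'$ with $|y-z|>\zeta$. Then $\deg Q\le4m$ and $\|Q\|_1\le(C/\zeta)^{4m}=e^{o(\ell)}$. The measure $\lambda=Q\varphi\nu$ is supported on nodes $y_1,\dots,y_r$ of $R$ within $\zeta$ of $z$, where $r\le m$. Its mass at $z$ is $\beta\varphi(z)$.

Cauchy's estimate for $\Psi$ on the unit polydisc gives $|\int x^\alpha\varphi\,d\nu|\le\alpha!\,e^{-\ell}$. So for every complex polynomial $q$ of degree at most $m$,
$$\Big|\int q\,d\lambda\Big|\le(5m)!\,\|Q\|_1\|q\|_1e^{-\ell}\le e^{-\ell+o(\ell)}\|q\|_1.$$

For real $\omega$, interpolate $t\mapsto e^{it}$ at the points $\omega\cdot y_1,\dots,\omega\cdot y_r$ in Newton form, allowing repetitions. Its divided differences of order $j$ are at most $1/j!$ in modulus. Substituting $t=\omega\cdot x$ gives a polynomial $q$ of degree less than $m$ that equals $e^{i\omega\cdot x}$ on the support of $\lambda$ and satisfies $\|q\|_1\le m(C(1+|\omega|))^m$.

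Since $\mathbb E(1+|\omega|)^{2m}\le(Cm)^m$, the embedding of $\lambda$ has norm at most $e^{-\ell+o(\ell)}$. But subtracting $\lambda/\varphi(z)$ from $R$ removes the node $z$ and creates no new node. This contradicts Lemma C.5.

**Step 2: bounded weights.** We first show that the nodes $z_j$ of $R$ satisfy
$$\Big\|\sum_jt_jk(z_j,\cdot)\Big\|_{\mathcal H}\ge\frac\tau{2B}\max_j|t_j|.\tag{13}$$
After scaling and possibly changing sign, assume $t_{j_0}=\max_j|t_j|=1$. Subtract $h\sum_jt_jk(z_j,\cdot)$ from $R$. For real weights take $h=\beta_{j_0}$, and for nonnegative weights take $h=\min_{t_j>0}\beta_j/t_j$. The result lies in $\Sigma_{m-1}$, and $|h|\le2B$. So Lemma C.5 gives (13). The same holds for the nodes $z_l'$ of $R'$.

By (13), there is $f\in\mathcal H$ of norm at most $2B/\tau=e^{o(\ell)}$ that equals $1$ at $z$ and $0$ at the other nodes of $R$. Let $f_l$ be the corresponding functions for the nodes $z_l'$ of $R'$. Put
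$$u=\sum_l\frac{f_l}{1-k(z,z_l')},\qquad F=f-fu+fu\,k(z,\cdot).$$
Since $|z-z_l'|>\zeta$, we have $\|u\|_{\mathcal H}\le e^{o(\ell)}$. The function $F$ equals $1$ at $z$ and vanishes at every other node of $R$ and $R'$. Thus
$$\Big|\int F\varphi\,d\nu\Big|=|\beta|\varphi(z)\ge e^{-o(\ell)}.\tag{14}$$

On the other hand, let $h_1,\dots,h_j\in\mathcal H$ with $j\le3$. By (5) and Cauchy–Schwarz,
$$\Big|\int h_1\cdots h_j\,\varphi\,d\nu\Big|\le\prod_l\|h_l\|_{\mathcal H}\,\big(\mathbb E|\Psi(i\sqrt j\,\omega)|^2\big)^{1/2}.$$
We have $|\Psi(i\sqrt j\,\omega)|\le4mB$ for all real $\omega$. Lemma C.6 therefore bounds the last factor by
$$e^{-\ell}+4mB\Pr\big(|\omega|>c_1\sqrt{\ell/3}\big)^{1/2}\le e^{-\ell/C}.$$
Applying this to the three terms of $F$ contradicts (14). The claim is proved.

**Step 3: the reference nodes.** In $\mu_D$, replace $x\mapsto k(x,\cdot)$ by its Taylor polynomial of degree $6\ell$. The result $\mu^*$ is a linear function of $M$. By (6),
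$$\|\mu^*-\mu_D\|_{\mathcal H}\le\big(4\varrho/\sqrt{6\ell}\big)^{6\ell}=o(\xi).$$

Enumerate the elements of $\Sigma_m$ with rational parameters. Under (ii), keep only those with weights bounded by $2B$. Let $R^*$ be the first one with
$$\|\mu^*-R^*\|^2\le\operatorname{dist}(\mu^*,\Sigma_m)^2+\xi/2.$$
Let $Z^*(M)$ be its node set, or $\emptyset$ if there is no such element. This is a Borel function of $M$.

Whenever a specification is released, a close rational approximation of it qualifies, so $R^*$ exists. Both $R^*$ and the released specification are $\xi$-optimal for $J_D$. Apply the claim to this pair in both orders, and take any $a\le c/(4\kappa)$. ∎

### C.5 Proof of Proposition 4.4

*Proof.* Fix the first $j$ records in $\Omega$. Consider moving one of them from $T(y)$ to $T(y')$ within a patch. Write $\mathcal P=\alpha_0T_\#U_\kappa+(1-\alpha_0)\mathcal P'$, and generate the other $n-j$ records from this mixture. Except with probability $e^{-n/C}$, a number $N\ge\alpha_0n/2$ of them come from the first component. Condition on the component labels and on the records from $\mathcal P'$.

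Each function $T(\cdot)^\alpha$ with $|\alpha|\le6\ell$ is a polynomial of degree at most $L=6s\ell$ on the sphere. Hence $M$ is an affine function of $S+\psi(y)$ before the move, and the same affine function of $S+\psi(y')$ after it. Since $L^\kappa\le N^{1-c/3}$ for large $n$, Lemma C.3 applies with $c'=c/3$.

Any two values of $(x_1,\dots,x_j)\in\Omega^j$ are joined by at most $sj=O(\log n)$ such moves. So, for a small enough $a>0$, the conditional laws of $M$ given any two values dominate each other with factor $1+n^{-a}$ and additive error $e^{-n^a}$. Averaging over one of the two values gives the same comparison between each conditional law and the unconditional law. Apply this comparison to $F(\cdot,x_1,\dots,x_j)$ and integrate over $(x_1,\dots,x_j)$. ∎

### C.6 Proof of Theorem 4.5

*Proof.* Take an exponent $a$ valid in Propositions 4.3 and 4.4, and put $\varepsilon=n^{-a}$ and $\eta=e^{-n^a}$. Every additive error below is at most $n^{O(\log n)}\eta$, so the theorem will hold with exponent $a/2$.

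Let $A_t=\{x\in\Omega:\operatorname{dist}(x,Z^*(M))\le t\}$. On the event of Proposition 4.3, whenever a specification is released,
$$A_{\delta-\eta}\subset\{x\in\Omega:\operatorname{dist}(x,Z)\le\delta\}\subset A_{\delta+\eta}.\tag{15}$$

**Step 1: the upper bound.** By symmetry and Proposition 4.4 with $j=1$,
$$R_C(\delta)\le\eta+n\Pr(x_1\in A_{\delta+\eta})\le(1+\varepsilon)\,nm\,v_d\|p\|_\infty(\delta+\eta)^d+(n+1)\eta.$$
This proves (3).

**Step 2: reduction to counts.** Now suppose that a specification is always released. Let $W$ and $W'$ count the training records and the fresh records in $A_\delta$. The set $A_{\delta+\eta}\setminus A_{\delta-\eta}$ has $\mathcal P$-measure at most $Cm\eta$. So (15) and Proposition 4.4 give
$$R_C(\delta)=\Pr(W\ge1)+O(nm\eta),\qquad R_F(\delta)=\Pr(W'\ge1)+O(nm\eta).$$

Put $\lambda=n\mathcal P(A_\delta)$. Given $M$, the count $W'$ is binomial with mean $\lambda$. Hence
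$$\pi:=\Pr(W'\ge1)\ge\mathbb E[1-e^{-\lambda}]\ge\mathbb E\frac\lambda{1+\lambda}.\tag{16}$$
For $1\le j\le j_0:=\lceil\log n\rceil$ and any Borel $f=f(M)\in[0,1]$, Proposition 4.4 gives
$$\Big|\mathbb E\Big[f\binom Wj\Big]-\mathbb E\Big[f\binom{W'}j\Big]\Big|\le\varepsilon\,\mathbb E\Big[f\frac{\lambda^j}{j!}\Big]+n^j\eta.\tag{17}$$
We split according to whether $\lambda$ exceeds $t=\log\log n$.

**Step 3: small $\lambda$.** Bonferroni's inequalities give
$$\Big|\mathbb 1_{W\ge1}-\sum_{j=1}^{j_0-1}(-1)^{j+1}\binom Wj\Big|\le\binom W{j_0},$$
and likewise for $W'$. By (17), the probabilities of $\{W\ge1,\lambda\le t\}$ and $\{W'\ge1,\lambda\le t\}$ differ by at most
$$\Big(\varepsilon e^t+\frac{2t^{j_0-1}}{j_0!}\Big)\mathbb E[\lambda\mathbb 1_{\lambda\le t}]+j_0n^{j_0}\eta.$$
By (16), the expectation is at most $(1+t)\pi$. The first term is therefore $o(\pi/t)$.

**Step 4: large $\lambda$.** We have
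$$\mathbb 1_{W=0}\le\Big(\frac W\lambda-1\Big)^2=\frac2{\lambda^2}\binom W2+\frac W{\lambda^2}-\frac{2W}\lambda+1.$$
With $W'$ in place of $W$, this square has conditional expectation at most $1/\lambda$. Apply (17) term by term. Both $\Pr(W=0,\lambda>t)$ and $\Pr(W'=0,\lambda>t)$ are then at most
$$(1/t+C\varepsilon)\Pr(\lambda>t)+Cn^2\eta.$$
By (16), $\Pr(\lambda>t)\le2\pi$. Combining this with Steps 2 and 3 proves (4). ∎

### C.7 Proof of Proposition 4.6 and Corollary 4.7

Minimizers with nonnegative weights exist. Indeed, a minimizing sequence has bounded weights. Along a subsequence, the weights converge and each node converges or escapes to infinity. Deleting the escaping nodes raises $J_D$ by at most $o(1)$, because their inner product with $\mu_D$ tends to zero and their contribution to $\|R\|^2$ is nonnegative.

*Proof of Proposition 4.6.* The distribution is $(d+1)$-regular, so both upper bounds follow from (3). By (4), it remains to bound $R_F$ from below.

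For $m=1$, the optimal weight at $z$ is $\mu_D(z)>0$. So, for either choice of weights, an optimal node exists and maximizes $\mu_D$. The equation $\nabla\mu_D(z)=0$ expresses $z$ as a convex combination of the records, so $z\in\Omega$. The $\delta$-ball about $z$ then contains a ball of radius $\delta/2$ inside $\Omega$. Therefore
$$R_F(\delta)\ge1-\big(1-(\delta/2)^d\big)^n,$$
which proves part 1.

For part 2, the minimizer has $m$ nodes by (9), and each is a double zero of $r=\mu_D-R\ne0$. Up to a positive factor, $r$ is an exponential sum whose coefficients have the signs of the atoms of
$$\frac1n\sum_i\delta_{x_i}-\sum_j\beta_j\delta_{z_j}.$$
By Descartes' rule for exponential sums, these atoms change sign at least $2m$ times from left to right. Only the $m$ nodes can carry negative mass. So there is a record on each side of every node, and a record strictly between any two consecutive nodes.

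With probability $1-O(n^2\delta)=1-o(1)$, all gaps between records exceed $2\delta$. The $\delta$-intervals about the first, third, fifth, and subsequent odd-numbered nodes are then disjoint. Each has $\mathcal P$-measure at least $\delta/2$. Thus
$$R_F(\delta)\ge(1-o(1))\big(1-(1-m\delta/4)^n\big)\ge nm\delta/C.\qquad∎$$

*Proof of Corollary 4.7.* Take $c=1/5$. Then $(1-c)d/(d+1)\ge8/15>1/2$, so (ii) holds for large $n$, and (3) gives the risk bound.

The search bound is the standard moment-matching estimate. Put $L=\lfloor\log n\rfloor-1$. By Carathéodory's theorem, some probability measure on at most $\binom{L+d}d\le m$ of the records has the same moments as $D$ up to degree $L$. By (6), its embedding is within $2(4\varrho/\sqrt L)^L\le1/n$ of $\mu_D$ for large $n$. The minimizer is at least as close. ∎
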